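# Summarizing large event sequences to within one bit in subquadratic time

Claude

*Autonomous unpublished manuscript*

A segmental grouping summarizes an event sequence by cutting its timeline into segments and grouping, in each segment, the event types that occur at similar rates. Kiernan and Terzi showed that the shortest such summary can be found in $O(N^2m^2)$ time. Here $m$ is the number of event types, and $N$ is the number of candidate boundaries, which is at most about twice the number of timestamps carrying events. Later results on one-dimensional clustering lower this to $\tilde O(N^2m)$.

We give a deterministic algorithm that, on every input, returns a summary at most $\varepsilon$ bits longer than the shortest one in time $\tilde O(Nm+(Nm)^{5/3}\varepsilon^{-2/3})$. For an error of one bit, this beats $\tilde O(N^2m)$ by a polynomial factor whenever $m\le N^{1/2-\Omega(1)}$. We derive an exact algorithm that never takes more than $\tilde O(N^2m)$ time, and is subquadratic in $N$ when few positions can serve as boundaries of near-optimal summaries. Finally, assuming the Planted Orthogonal Vectors conjecture, we show that the exponent $5/3$ of $N$ cannot be lowered, even at the price of any polynomial factor in $m$.

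Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*Data mining*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, summarization, minimum description length, fine-grained complexity

## 1. INTRODUCTION

Logs of system and user activity are too long to read, so analysts need summaries of them. Kiernan and Terzi [2009] proposed the *segmental grouping* as such a summary, and selected it by the Minimum Description Length (MDL) principle. Their main result is that two nested dynamic programs find the shortest summary in polynomial time. That time is quadratic in the number of timestamps with events, and their faster greedy methods have no guarantee.

We ask three things of a faster method.

**Accuracy in bits:** The excess over the shortest description should be bounded by a fixed number of bits, however many segments there are.

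**Generality:** The guarantee should hold for every input.

**Sparsity:** Long stretches without events should cost almost no time.

We obtain the following results. Throughout, $n$ is the length of the timeline and $\tilde O$ hides factors polylogarithmic in $nm$.

—A summary within $\varepsilon$ bits of the optimum can be found deterministically in time $\tilde O(Nm+(Nm)^{5/3}\varepsilon^{-2/3})$ (Theorem 1).

—An exactly optimal summary can be found in time $\tilde O(Nm+\min_{\gamma>0}\{(Nm)^{5/3}\gamma^{-2/3}+N_\gamma^2m\})$. Here $N_\gamma\le N$ counts the candidates that are boundaries of some summary within $\gamma$ of the optimum (Theorem 2).

—Let $m=n^{o(1)}$ and $\varepsilon=n^\sigma$ with $-1/2\le\sigma<1$. Our running time is then $n^{(5-2\sigma)/3+o(1)}$, and this exponent is optimal under the Planted Orthogonal Vectors conjecture. Under the worst-case Orthogonal Vectors conjecture, one bit requires time $n^{4/3-o(1)}$ and exact optimality requires $n^{2-o(1)}$ (Theorem 3).

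We do not improve the worst-case bound $\tilde O(N^2m)$ for exact optimality. The last result explains why its exponent in $N$ is unlikely to fall.

Example 1. *Take one event type and $n=2\cdot10^6$. Let events occupy $49\%$ of the first half of the timeline and $51\%$ of the second. A cut in the middle saves about $535$ bits, which in MDL terms is overwhelming evidence of a change. Yet the saving is below $0.03\%$ of the description length, so even a small relative error can hide it. An error of one bit cannot.*

### 1.1 Problem Statement and Approach

The problem is that of Kiernan and Terzi, with their encoding unchanged. Its dynamic program is slow because the best start of a segment depends on where the segment ends. We show that this dependence is weak. If the start moves by $\alpha$ and the end by $\beta$, in a suitable metric, then the two effects on the cost add up, apart from an error controlled by the *product* $\alpha\beta$. Many starts can therefore be compared at once for a few nearby ends, or a few nearby starts for many ends. A tournament that passes gradually from the second situation to the first avoids most pairs.

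### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 bounds the interaction between the two ends of a segment. The algorithms are in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. RELATED WORK

The closest work is [Kiernan and Terzi 2009], whose outer recursion is the classical one for segmentation [Bellman 1961; Jackson et al. 2005]. Their inner problem is a penalized Bregman clustering of points on a line. Grønlund et al. [2017] solve this in linear time after sorting, using the algorithm of Wilber [1988]. Combining the two gives $\tilde O(N^2m)$, the best earlier bound we know, and we take it as the baseline. Later work on event summarization, such as [Wang et al. 2010; Jiang et al. 2011], optimizes different models.

Pruning accelerates exact segmentation on many inputs [Killick et al. 2012; Tatti 2013; Maidstone et al. 2017], but gives no subquadratic worst-case bound for our problem. Approximation schemes for segmentation [Guha et al. 2006; Tatti 2019] bound the relative error, and their running times grow at least linearly in its reciprocal. Description lengths can be of order $nm$, so these bounds give no saving at an error of one bit.

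Miller et al. [2010] obtain a small additive error in subquadratic time for a single real series under squared error. They reduce that cost to halfspace queries in four dimensions. Our cost involves $m$ entropies and a minimum over partitions, and needs a different method.

The pairing of a coarsening partition with a refining one is borrowed from butterfly algorithms for oscillatory sums [Michielssen and Boag 1996; Candès et al. 2009]. We use it for minima instead of sums. Halving the timeline to schedule a dynamic program, and pruning with forward and backward values, are standard devices.

Reductions from Orthogonal Vectors are a common source of quadratic lower bounds, following [Williams 2005]. The planted version is due to Kühnemann et al. [2025]. Hiding one instance among self-generated ones, as we do, is the usual direct-product argument. We assume the two conjectures directly. We do not use the Strong Exponential Time Hypothesis, whose refutation was announced in October 2026 (see the account in arXiv:2612.19657).

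## 3. PRELIMINARIES

An event sequence is an $m\times n$ array of zeros and ones, with $n\ge2$, given as a time-ordered list of its ones. Rows are event types and columns are timestamps. A timestamp is *active* if its column is nonzero, and *empty* otherwise. Arithmetic, square roots and logarithms take unit time. From now on lengths are measured in nats; passing to bits changes only constants.

A *summary* consists of cuts $0=b_0<\dots<b_k=n$ and a local model for each segment $(b_{i-1},b_i]$. A local model is a partition $\pi$ of the rows, with one probability per group.

For a segment $I$, let $c_e$ and $z_e$ count the ones and zeros of row $e$, and let $c_X,z_X$ be their sums over a group $X$. Put
$$h(c,z)=(c+z)\ln(c+z)-c\ln c-z\ln z,\qquad \kappa=\ln n+m\ln m,\qquad \lambda=\ln(nm),$$
with $0\ln0=0$. The best probability for $X$ is $c_X/(c_X+z_X)$. With this choice, Equations (1)–(4) of [Kiernan and Terzi 2009] charge the segment
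$$C_\pi(I)=\kappa+\lambda|\pi|+\sum_{X\in\pi}h(c_X,z_X). \tag{1}$$
Let $C(I)=\min_\pi C_\pi(I)$, and write $C(j,i)$ for $C((j,i])$. The cost of a summary is the sum of the charges of its segments, and OPT is the least cost.

Problem 1. *($\varepsilon$-Summarization) Given an event sequence and $\varepsilon\ge0$, find a summary of cost at most $\mathrm{OPT}+\varepsilon$.*

The *candidates* are $0$, $n$, and the numbers $t-1$ and $t$ for every active $t$. Let $N$ be their number, so $N\le n+1$. Between two consecutive candidates lies either one active timestamp or a run of empty ones. The following adapts Proposition 1 of Kiernan and Terzi, allowing a cut on either side of an event.

Proposition 1. *Some optimal summary has all its cuts at candidates.*

Proof. Take an optimal summary with the fewest other cuts, and suppose $b$ is one of them. Timestamps $b$ and $b+1$ are empty. Keep all local models fixed, including their probabilities. The cost is then linear in $b$ as long as only empty timestamps change segment. Slide $b$ in a direction in which the cost does not grow, until it reaches a candidate or another cut. The first outcome contradicts our choice. In the second a segment vanishes, which saves at least $\kappa$ and contradicts optimality. □

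We tabulate the prefix counts at all candidates in $O(Nm)$ time. After that, one *evaluation* of $C(j,i)$, including a best partition, takes $O(m\log m)$ time. Indeed, once the rows are sorted by count, some best partition consists of intervals. The cost of an interval satisfies the Monge inequality, so the best partition with a fixed charge per group is found in $O(m)$ time [Grønlund et al. 2017, Theorem 6 and Section 4.1]. Both properties extend to frequencies $0$ and $1$ by continuity.

## 4. INTERACTION BETWEEN THE ENDS OF A SEGMENT

Fix $r\ge2$ consecutive candidates. Split them into a left part $J$, with last element $o$, and a right part $K$. We study $C(j,i)$ for $j\in J$ and $i\in K$. Every such segment has $c_e\le r-1$ for all $e$.

### 4.1 Splitting the Cost

Regard the cost as a function of the count vector $x=(c_e,z_e)_e\in\mathbb R^{2m}$. Call $x$ *admissible* if its coordinates are positive, every $c_e\le r$, and $c_e+z_e$ has the same value $L$ for all $e$. Define
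$$H(x)=\sum_e h(c_e,z_e),\qquad D_\pi(x)=\sum_{X\in\pi}h(c_X,z_X)-H(x),\qquad Q(x)=\min_\pi\{\lambda|\pi|+D_\pi(x)\}.$$
Then $C=\kappa+H+Q$. Let $p_e=c_e/L$, and let $p'_e$ be the mean of these frequencies over the group of $e$. We have $D_\pi=L\sum_e\mathrm{KL}(p_e\|p'_e)$, where KL is the divergence between Bernoulli distributions. Hence $Q>0$, and the partition into singletons shows that $Q\le m\lambda$.

We measure a change $a$ of the count vector by
$$\|a\|_x^2=\sum_k w(x_k)^2a_k^2,\qquad w(t)=\min\{t^{-1/2},\sqrt r/t\}.$$
The first branch of $w$ gives the Hellinger metric. The second makes long empty runs short. Put $\Gamma=10+2\ln m$.

Proposition 2. *For admissible $x$, every partition $\pi$, and all $a,b\in\mathbb R^{2m}$,*
$$|\nabla^2H(x)[a,b]|\le2\|a\|_x\|b\|_x,\qquad |\nabla D_\pi(x)\cdot a|\le\sqrt{\Gamma D_\pi(x)}\,\|a\|_x.$$

Proof. For one row,
$$\nabla^2h[a,b]=-\frac{cz}{c+z}\Big(\frac{a_c}c-\frac{a_z}z\Big)\Big(\frac{b_c}c-\frac{b_z}z\Big).$$
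Since $cz/(c+z)\le\min\{c,z,r\}$, the absolute value is at most
$$\big(w(c)|a_c|+w(z)|a_z|\big)\big(w(c)|b_c|+w(z)|b_z|\big).$$
Summing over rows and applying Cauchy–Schwarz gives the first bound.

For the second, fix a row and drop its index. The two partial derivatives of $D_\pi$ are $g_c=\ln\frac p{p'}$ and $g_z=\ln\frac{1-p}{1-p'}$. By Cauchy–Schwarz it suffices to show that
$$g_c^2/w(c)^2+g_z^2/w(z)^2\le\Gamma L\,\mathrm{KL}(p\|p'). \tag{2}$$

Let $\psi(t)=t\ln t-t+1$. The function $(2+\ln m)\psi(t)-t\ln^2t$ vanishes at $1$ and has derivative $\ln t\,(\ln m-\ln t)$, so it is nonnegative on $(0,m]$. Both ratios $p/p'$ and $(1-p)/(1-p')$ are at most $m$, and
$$\mathrm{KL}(p\|p')=p'\psi\Big(\frac p{p'}\Big)+(1-p')\psi\Big(\frac{1-p}{1-p'}\Big).$$
Therefore
$$cg_c^2+zg_z^2\le(2+\ln m)L\,\mathrm{KL}(p\|p'). \tag{3}$$

Now $1/w(c)^2=c$ and $1/w(z)^2=\max\{z,z^2/r\}$. If $L\le2r$, the latter is at most $2z$, and (2) follows from (3).

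If $L>2r$, then $p,p'\le r/L<1/2$, so $|g_z|\le2|p-p'|$. Taylor's theorem gives
$$\mathrm{KL}(p\|p')\ge\frac{(p-p')^2}{2\max\{p,p'\}}\ge\frac{L(p-p')^2}{2r}.$$
Thus $g_z^2/w(z)^2\le4L^2(p-p')^2/r\le8L\,\mathrm{KL}(p\|p')$. Adding the bound on $cg_c^2$ from (3) gives (2). □

### 4.2 Placing the Candidates on a Line

Walk from $o$ leftwards through $J$, recording the count vector of $(j,o]$. Join consecutive vectors by straight lines to form a path. Do the same rightwards through $K$, with the count vector of $(o,i]$. Give each step a *weight* as follows.

—A step from $x$ across an active timestamp has weight $2\big(\sum_k1/(x_k+1)\big)^{1/2}$, where $k$ ranges over the coordinates that increase.

—A step across $g$ empty timestamps, after the walk has already crossed $g_0$ empty timestamps, has weight $\sqrt m\int_{g_0}^{g_0+g}w$.

Let $u(j)$ and $v(i)$ be the total weights from $o$ to $j$ and from $o$ to $i$. They can all be computed in $O(rm)$ time. Put $\Lambda=\sqrt{mr}\,(6+2\ln n)$.

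Observation 1. *If $x(s)$ traverses a step and $y$ has positive coordinates, then $\int\|\dot x(s)\|_{x(s)+y}\,ds$ is at most the weight of the step. Moreover, all $u(j)$ and $v(i)$ lie in $[0,\Lambda)$.*

Proof. The function $w$ is decreasing. In an active step, $w(x_k+s)^2\le1/(s(x_k+1))$ for $0<s\le1$, and $\int_0^1s^{-1/2}ds=2$. In an empty step only the $m$ zero counts move, and each starts at $g_0$ or above. This proves the first claim.

Along a walk, each of the $2m$ coordinates contributes a given term $1/(x_k+1)$ at most once. The squared weights of the active steps therefore sum to at most $8m(1+\ln n)$. By Cauchy–Schwarz their weights sum to at most $\sqrt{8mr(1+\ln n)}\le\sqrt{mr}\,(3+\ln n)$. The empty steps weigh at most $\sqrt m\int_0^nw\le\sqrt{mr}\,(2+\ln n)$ in total. □

Proposition 3. *Let $j,j'\in J$ and $i,i'\in K$, and put $\alpha=|u(j)-u(j')|$ and $\beta=|v(i)-v(i')|$. Then*
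$$|C(j,i)-C(j',i)-C(j,i')+C(j',i')|\le2\alpha\beta+2\sqrt{\Gamma m\lambda\,\alpha\beta}.$$

Proof. Let $x(s)$ be the left path between $j$ and $j'$, and $y(t)$ the right path between $i$ and $i'$. Add $\tau\in(0,1)$ to every coordinate of $x(s)+y(t)$, which makes it admissible. We bound the alternating sums of $H$ and $Q$ at the four corners. The result then follows by continuity as $\tau\to0$.

The alternating sum of $H$ is, up to sign, $\iint\nabla^2H[\dot x,\dot y]\,ds\,dt$. By Proposition 2 and Observation 1, its absolute value is at most $2\alpha\beta$.

For fixed $t$, the same two statements show that $\sqrt{\lambda|\pi|+D_\pi}$ changes by at most $\frac12\sqrt\Gamma\,\alpha$ along the left path. This holds for every $\pi$, and so also for the minimum $\sqrt Q$. As $Q\le m\lambda$, the function $Q$ changes by at most $\sqrt{\Gamma m\lambda}\,\alpha$. Its alternating sum is thus at most $2\sqrt{\Gamma m\lambda}\,\alpha$ in absolute value. The same holds with $\beta$ in place of $\alpha$, and $\min\{\alpha,\beta\}\le\sqrt{\alpha\beta}$. □

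## 5. ALGORITHMS

The optimum satisfies the recursion $F(i)=\min_{j<i}\{F(j)+C(j,i)\}$ over the candidates, with $F(0)=0$. We first approximate the part of this recursion that leads from $J$ to $K$. We then assemble the parts.

### 5.1 The `Butterfly` Algorithm

The input consists of $J$, $K$, finite values $F(j)$ for $j\in J$, and a tolerance $\delta>0$. Put $W(j,i)=F(j)+C(j,i)$ and
$$\eta=\min\Big\{\frac\delta4,\frac{\delta^2}{16\Gamma m\lambda}\Big\},\qquad D=\max\{0,\lceil\log_2(\Lambda^2/\eta)\rceil\}.$$
By Proposition 3, whenever $|u(j)-u(j')|\,|v(i)-v(i')|\le\eta$ we have
$$W(j,i)-W(j',i)\le W(j,i')-W(j',i')+\delta. \tag{4}$$

The algorithm works on levels $t=0,\dots,D$. At level $t$, divide $[0,\Lambda)$ into half-open pieces of width $2^{t-D}\Lambda$, and sort $J$ into *left cells* according to $u$. Likewise, sort $K$ into *right cells* according to $v$, using width $2^{-t}\Lambda$. There are at most $2^D$ pairs of cells, and the product of the two widths is at most $\eta$.

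Each pair $(U,V)$ of nonempty cells selects a *winner* in $U$ from a shortlist. At level $0$ the shortlist is all of $U$. At a later level, $U$ is the union of two left cells of the previous level, and $V$ lies in a right cell $V^+$ of that level. The shortlist consists of the winners of $(U',V^+)$ for the nonempty halves $U'$ of $U$. The algorithm picks any $i_V\in V$, and the winner is the shortlisted $j$ that minimizes $W(j,i_V)$.

At level $D$ the only left cell is $J$. For each $i\in K$, the algorithm returns the winner $j$ for the right cell of $i$, together with $W(j,i)$.

Proposition 4. *`Butterfly` makes $O(r+(D+1)2^D)$ evaluations. For each $i\in K$, the value it returns exceeds $\min_{j\in J}W(j,i)$ by at most $(D+1)\delta$.*

Proof. Level $0$ makes $|J|$ evaluations, each later level at most $2^{D+1}$, and the output $|K|$.

We show by induction that the winner $j$ of $(U,V)$ at level $t$ satisfies
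$$W(j,i)\le\min_{j''\in U}W(j'',i)+(t+1)\delta\qquad\text{for all }i\in V.$$
Fix $i\in V$. The shortlist contains some $j'$ with $W(j',i)\le\min_{j''\in U}W(j'',i)+t\delta$. This is trivial for $t=0$. Otherwise it follows from the induction hypothesis for the half of $U$ that contains a minimizer. Since $W(j,i_V)\le W(j',i_V)$, inequality (4) gives $W(j,i)\le W(j',i)+\delta$. □

### 5.2 Finding a Near-Optimal Summary

The `Butterfly-DP` algorithm starts with $F(0)=0$ and $F(b)=\infty$ for all other candidates. Put $\ell=\lceil\log_2N\rceil$. The algorithm calls the following procedure on the whole list of candidates. On a single candidate the procedure does nothing. On $r\ge2$ consecutive candidates it proceeds as follows.

1. Split them into halves $J$ and $K$, and recurse on $J$.
2. Set $\delta=\varepsilon r/(N\ell(2\ell+1))$ and compute $D$. If $2^D\le r^2$, run `Butterfly`. Otherwise find $\min_{j\in J}W(j,i)$ for each $i\in K$ by trying all pairs.
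3. Lower each $F(i)$, $i\in K$, to the value found if that is smaller, and record the corresponding $j$.
4. Recurse on $K$.

The summary is recovered by following the recorded predecessors from $n$.

Theorem 1. *For every event sequence and every $\varepsilon>0$, `Butterfly-DP` solves $\varepsilon$-Summarization in time*
$$\tilde O\big(Nm+(Nm)^{5/3}\varepsilon^{-2/3}\big).$$
*Moreover, for every candidate $b$, the value $F(b)$ is the cost of a segmentation of $(0,b]$. It exceeds by at most $\varepsilon$ the cost of any segmentation of $(0,b]$ with cuts at candidates.*

Proof. When step 2 begins, the values $F(j)$ for $j\in J$ are final. They are finite, because each nonzero candidate is updated in the call that separates it from $0$. By construction they are costs of actual segmentations.

If `Butterfly` is run, then $D\le2\ell$, so by Proposition 4 the error of the call is at most $\varepsilon r/(N\ell)$. The calls form at most $\ell$ levels, and the sizes on each level sum to at most $N$. These error bounds therefore sum to at most $\varepsilon$ over all calls.

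Take any candidates $0=b_0<\dots<b_k=b$. Exactly one call places $b_{t-1}$ in $J$ and $b_t$ in $K$. Hence $F(b_t)$ is at most $F(b_{t-1})+C(b_{t-1},b_t)$ plus the error of that call. The segment $(b_{t-1},b_t]$ contains the timestamp $o+1$ of that call, so different segments use different calls. Summing over $t$ proves the claim about $F(b)$. Proposition 1 then gives $F(n)\le\mathrm{OPT}+\varepsilon$.

For the running time, note that
$$\Lambda^2/\eta=\tilde O(mr/\delta+m^2r/\delta^2)=\tilde O(r+m^2r/\delta^2).$$
Put $Y=Nm/\varepsilon$, so that $m/\delta=\tilde O(Y/r)$. A call of size $r$ makes
$$\tilde O\big(r+r\min\{r,Y^2/r^2\}\big)=\tilde O\big(r+rY^{2/3}\big)$$
evaluations, since $\min\{r,Y^2/r^2\}\le r^{2/3}(Y^2/r^2)^{1/3}$. All calls together make $\tilde O(N+NY^{2/3})$ evaluations, each in time $\tilde O(m)$. □

The exponent $5/3$ comes from the choice of groups. If every event type is required to form its own group, then $Q$ is constant and $\eta=\delta/2$ suffices. The same proof then gives $\tilde O(Nm+(Nm)^{3/2}\varepsilon^{-1/2})$.

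### 5.3 Finding the Optimal Summary

Let $N_\gamma$ be the number of candidates that are cuts of some summary of cost at most $\mathrm{OPT}+\gamma$.

The `Filter-DP` algorithm works in rounds $t=0,1,\dots$. Round $t$ sets $\gamma_t=2^{-t}Nm$ and $\varepsilon=\gamma_t/3$. It runs `Butterfly-DP` forwards and backwards, obtaining prefix values $F(b)$ and suffix values $F'(b)$. It *keeps* the candidates with
$$F(b)+F'(b)\le F(n)+2\varepsilon.$$
If at most $(2^{2t/3}N)^{1/2}$ candidates are kept, it solves the recursion exactly on them and stops. The algorithm has no parameters.

Theorem 2. *`Filter-DP` returns an optimal summary in time*
$$\tilde O\Big(Nm+\min_{\gamma>0}\big\{(Nm)^{5/3}\gamma^{-2/3}+N_\gamma^2m\big\}\Big).$$

Proof. Fix an optimal summary with cuts at candidates. By Theorem 1, each of its cuts satisfies $F(b)+F'(b)\le\mathrm{OPT}+2\varepsilon\le F(n)+2\varepsilon$. All its cuts are kept, so the output is optimal.

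Conversely, a kept candidate is a cut of a summary of cost at most $\mathrm{OPT}+3\varepsilon$. Round $t$ thus keeps at most $N_{\gamma_t}$ candidates. It takes time $\tilde O(2^{2t/3}Nm)$, including the exact recursion if that is run.

For any $\gamma>0$, the algorithm stops no later than the first $t$ with $\gamma_t\le\gamma$ and $2^{2t/3}N\ge N_\gamma^2$. For that $t$,
$$2^{2t/3}\le2\max\{1,(Nm/\gamma)^{2/3},N_\gamma^2/N\}.$$
Summing the geometric series of round times proves the bound. □

The choice $\gamma=Nm$ shows that the time is always $\tilde O(N^2m)$. The choice $\gamma=1$ gives $\tilde O((Nm)^{5/3})$ for an exact solution whenever $N_1\le N^{5/6}$.

## 6. LOWER BOUNDS

An instance of Orthogonal Vectors (OV) consists of two lists of vectors in $\{0,1\}^d$. It asks whether some pair, with one vector from each list, has inner product $0$. We encode many such instances in one event sequence. Apart from $n,m,\kappa,\lambda,h$ and $C$, the symbols in this section are defined afresh.

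### 6.1 Encoding Vectors as Events

The idea is to create three event types with equally spaced rates, so that the middle one is tied between two groups. Small displacements of its count break the tie. The resulting saving is an absolute value, and summing it over many triples gives an $\ell_1$ distance.

Proposition 5. *Suppose we are given $g$ instances of OV, each with $\nu$ vectors per list, where $d$ exceeds an absolute constant. Put*
$$m=9d+4,\qquad q=m\lceil\log_2(2g\nu)\rceil,\qquad s=q^{20}\lceil\sqrt\nu\,\rceil.$$
*In $O(nm)$ time one can build an $m\times n$ event sequence, with $3gs^2\le n\le4gs^2$, that has the following property. From the cuts of any summary of cost at most $\mathrm{OPT}+g/s$, one can read one pair per instance. In all but $O(g/q)$ instances, this pair has minimum inner product.*

Proof. All implicit constants are absolute, and $m$ and $q$ are large. Throughout the proof we double all costs, including $\kappa$ and $\lambda$.

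**The timeline.** Replace each vector $a$ of a first list by $(a,\mathbf 1-a,\mathbf 0)$, and each vector $b$ of a second list by $(b,\mathbf 0,\mathbf 1-b)$. Inner products between the lists are unchanged. Every vector now has $3d$ coordinates and exactly $d$ ones. Put
$$L=s^2,\qquad G=q^2,\qquad R=q^4,\qquad\eta=q^{-5},$$
and measure time in units of $L$ timestamps.

The timeline contains $3g$ *phases* of length $1$, whose *kinds* alternate between $0$ and $1$. Each instance owns three consecutive phases. After its first phase and after its second, we insert a *zone* of $2R^2\nu$ timestamps. A zone has length $\zeta\le2q^{-32}$. This determines $n$, and $25\le\lambda\le2q$. Put $\Delta=\lceil\sqrt\lambda\,\rceil$, so that $\lambda\le\Delta^2\le1.5\lambda$.

**The rows.** There are $3d$ *triples* of rows and four *guide* rows. Define a profile $\mu(t)\in\mathbb R^m$ as follows.

—On triple $c$ it always equals $(o_c-\Delta,\,o_c,\,o_c+\Delta)$, where $o_c=10c\Delta=O(q^{3/2})$.

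—On the guides it equals $G(1,1,-1,-1)$ in phases of kind $0$, and $G(1,-1,1,-1)$ in phases of kind $1$. In zones it equals the sum of these two vectors.

Write $\mu^k$ for the profile in phases of kind $k$. With Euclidean norms, we have $\|\mu^0\|=\|\mu^1\|=O(q^2)$ and $\|\mu^0-\mu^1\|^2=8G^2$. In zones, $\|\mu\|^2=\|\mu^0\|^2+4G^2$. All entries of $\mu$ are at most $2G$ in absolute value.

Next define a displacement $B(t)$, supported on the $3d$ middle rows and zero outside zones. Divide the first zone of an instance into $\nu$ *slots* of $2R^2$ timestamps, one for each vector $a$ of its first list. In that slot, $B$ rises linearly from $0$ to $Ra$ over $R^2$ timestamps, and then falls linearly to $0$. The second zone encodes the second list in the same way.

Choose row $e$ so that its ones minus its zeros, counted up to time $t$, stay within $2$ of
$$s\int_0^t\mu_e+B_e(t).$$
This target changes by at most $2G/s+1/R\le1$ per timestamp. It therefore suffices to write a one exactly when the current difference does not exceed the current target.

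**Expanding the cost.** Let $I=(t,t']$ have length $T$, and let $\bar\mu$ be the mean of $\mu$ on $I$. The vector of ones minus zeros in $I$ is $sT\bar\mu+v$, where $v$ is within $4$ of $B(t')-B(t)$ in each coordinate. In particular,
$$|v_e|\le4+\min\{R,TL/R\}\le5\sqrt{TL}.$$

For a group with $c$ ones and $z$ zeros, put $\phi=(c-z)/(c+z)$. Then $2h(c,z)=(c+z)(2\ln2-f(\phi))$, where
$$f(\phi)=\sum_{j\ge1}\frac{\phi^{2j}}{j(2j-1)}\in[\phi^2,\phi^2+\phi^4].$$
We drop the term $2mTL\ln2$ from each segment, since its total is the same for all summaries. Let $P_\pi$ be the orthogonal projection that averages within the groups of $\pi$. Equation (1) becomes
$$C_\pi(I)=\kappa+\lambda|\pi|-T\|P_\pi\bar\mu\|^2-\frac2s\langle P_\pi\bar\mu,v\rangle-\mathrm{err}, \tag{5}$$
where, by convexity of the fourth power,
$$0\le\mathrm{err}\le\frac{\|v\|^2}{TL}+8\sum_e\Big(\frac{T\bar\mu_e^4}L+\frac{v_e^4}{(TL)^3}\Big).$$
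Thus $\mathrm{err}=O(m)$ if $T<1/2$, and $\mathrm{err}=O(q^9T/s^2)$ if $T\ge1/2$. Since $\|P_\pi\bar\mu\|_1=O(q^3)$, the inner-product term in (5) is $O(q^7/s)=O(q^{-13})$.

**The best partitions.** Call $\pi$ *canonical for kind $k$* if it has the following groups. The guides form the two pairs on which $\mu^k$ is constant. In each triple, the middle row joins one neighbor and the other neighbor stays alone. Such a partition has penalty and residual
$$p=\kappa+(6d+2)\lambda,\qquad E=\|\mu^k-P_\pi\mu^k\|^2=\tfrac32d\Delta^2,$$
and $p+E=O(q^2)$. We claim that every other partition satisfies
$$\kappa+\lambda|\pi|+\|\mu^k-P_\pi\mu^k\|^2\ge p+E+1. \tag{6}$$

Call the triples and the two guide pairs *blocks*. Values of $\mu^k$ in different blocks are at least $8\Delta$ apart. Suppose a group meets $j\ge2$ blocks, and split it by block. All but one of the parts have means at least $4\Delta$ from the mean of the group. The split therefore saves at least $(j-1)(16\Delta^2-\lambda)\ge1$.

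Within a triple, the two canonical choices cost $2\lambda+\Delta^2/2\le2.75\lambda$. The other choices cost $\lambda+2\Delta^2$, $2\lambda+2\Delta^2$ and $3\lambda$, each at least $3\lambda$. Splitting a guide pair costs an extra $\lambda$. This proves (6).

**Reduced costs.** Let $T^\circ$ be the time that $I$ spends outside zones. Let $o$ be the vector with $o_c$ on the middle row of triple $c$ and zeros elsewhere. Define
$$\rho(I)=C(I)+(\|\mu^0\|^2-E)T-pT^\circ+\frac2s\langle o,B(t')-B(t)\rangle.$$
The added terms have the same total for every summary, so we may compare summaries by $\sum\rho$.

Call $I$ *regular* if, for some kind $k$, it spends time $x\ge1-\eta$ in phases of kind $k$ and time $y\le\eta$ in phases of the other kind. It then meets just one phase of kind $k$, which we call *its* phase. We prove that
$$\rho(I)\ge-\frac\Delta s\|B(t')-B(t)\|_1-O(q^3/s)\qquad\text{if $I$ is regular}, \tag{7}$$
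$$\rho(I)\ge\eta(1+T)\qquad\text{otherwise}. \tag{8}$$
Moreover, (7) is an equality up to $O(q^3/s)$ when $x=1$ and $y=0$.

*Proof of (7).* Here $T=1+O(\eta)$ and $\|\bar\mu-\mu^k\|=O(q^{-3})$. By (5), uniformly in $\pi$,
$$C_\pi(I)=-T\|\bar\mu\|^2+\kappa+\lambda|\pi|+\|\mu^k-P_\pi\mu^k\|^2+O(1/q).$$
So by (6) the best partition is canonical for kind $k$.

On the guides, a canonical projection fixes $\mu^k$, sends $\mu^{1-k}$ to zero, and sends the zone profile to $\mu^k$. Hence
$$T\|P_\pi\bar\mu\|^2=T(\|\mu^k\|^2-E)-4G^2y(2-y/T).$$
On the middle row of triple $c$, the vector $P_\pi\bar\mu$ equals $o_c\pm\Delta/2$. The signs can be chosen independently for different triples. Replacing $v$ by $B(t')-B(t)$ in (5) causes an error of $O(q^3/s)$. Optimizing the signs gives
$$\rho(I)=p(1-x-y)+4G^2y(2-y/T)-\frac\Delta s\|B(t')-B(t)\|_1+O(q^3/s).$$
The first two terms sum to at least $p(1-x)+(4G^2-p)y\ge0$. They vanish when $x=1$ and $y=0$.

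*Proof of (8).* Let $\pi$ be best for $I$, and put $\theta=P_\pi\bar\mu$. Choose $k$ so that $\mu^k$ is at least as close to $\theta$ as $\mu^{1-k}$ is. Then $\|\mu^{1-k}-\theta\|^2\ge2G^2$. Let $x$ and $y$ be the times spent in phases of kinds $k$ and $1-k$.

We have $-T\|\theta\|^2=\int_I(\|\mu-\theta\|^2-\|\mu\|^2)$, and $I$ spends at most $(T+2)\zeta$ in zones. As $\theta$ is constant on the groups of $\pi$, Equation (5) gives
$$\rho(I)\ge Z-O(q^{-13}(1+T))-\mathrm{err},$$
where
$$Z=\kappa+\lambda|\pi|+x\|\mu^k-P_\pi\mu^k\|^2+2G^2y-(p+E)(x+y).$$

If $x\le1$, then (6) and the value at canonical partitions give $Z\ge(1-x)\kappa+G^2y$. If $x>1$, then $I$ meets $j\ge2$ phases of kind $k$ and contains the $j-1$ phases between them. Hence $y\ge\max\{1,x/2\}$, and $Z\ge G^2y$. In both cases $T\le2+4y$.

Since $I$ is not regular, either $y>\eta$, or else $y\le\eta$ and $x<1-\eta$. Either way $Z\ge2\eta(1+T)$. This absorbs the error terms when $T\ge1/2$. When $T<1/2$ we have $Z\ge\kappa/2\ge m\ln m$, which also absorbs $\mathrm{err}=O(m)$. This proves (8).

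**Reading the pairs.** Fix a summary. In each zone, take the first cut and select the vector whose slot contains it. If the zone has no cut, select any of its vectors. Let $(a_i,b_i)$ be the pair selected for instance $i$.

Charge the reduced cost of each regular segment to the instance that owns its phase. An irregular segment overlaps at most $T/3+2\le2(1+T)$ instances, so by (8) we may charge $\eta/2$ to each of them. We claim that instance $i$ is charged at least
$$-\frac{\Delta R}s\big(4d-2\langle a_i,b_i\rangle\big)-O(q^3/s). \tag{9}$$

Each phase has at most one regular segment, and by (7) that segment contributes at least $-O(q^{-14})$. If an irregular segment overlaps the instance, the total charge is therefore positive, and (9) holds.

Otherwise the three phases have three consecutive regular segments. The displacement is zero at the two outer cuts. At the two inner cuts it equals $\tau Ra_i$ and $\tau'Rb_i$ for some $\tau,\tau'\in[0,1]$. The three norms in (7) sum to
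$$R\big(2d(\tau+\tau')-2\min\{\tau,\tau'\}\langle a_i,b_i\rangle\big)\le R\big(4d-2\langle a_i,b_i\rangle\big),$$
where we used $\langle a_i,b_i\rangle\le d$. This proves (9).

Conversely, choose in each instance a pair attaining the minimum inner product $\iota_i$. Cut at the ends of the instances and at the peaks of the chosen slots. Every segment then has $x=1$ and $y=0$, so this summary attains (9), with $\iota_i$ in place of $\langle a_i,b_i\rangle$, up to $O(q^3/s)$ per instance. A summary whose doubled excess is at most $2g/s$ must therefore satisfy
$$\frac{2\Delta R}s\sum_i\big(\langle a_i,b_i\rangle-\iota_i\big)\le\frac{2g}s+O(gq^3/s).$$
Since $R=q^4$, the sum is $O(g/q)$. Its terms are nonnegative integers, and the proposition follows. □

### 6.2 Optimality of the Exponent

The *OV conjecture*, in the form we need, says that OV with $M$ vectors per list and dimension $M^{o(1)}$ has no bounded-error algorithm running in time $O(M^{2-\xi})$ for a constant $\xi>0$.

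The planted problem of Kühnemann et al. [2025] is as follows. Let $d=\omega(\log M)$, and define $p_0$ by $(1-p_0^2)^d=M^{-4}$. In the *null* distribution, all entries of both lists are independent and equal $1$ with probability $p_0$. In the *planted* distribution, a uniformly random pair is then replaced by a *planted pair*. The coordinates of a planted pair are independent. Each equals $(1,0)$ with probability $p_0$, $(0,1)$ with probability $p_0$, and $(0,0)$ otherwise.

The *Planted OV conjecture* is their Conjecture 1 for two lists. It says that no $O(M^{2-\xi})$-time algorithm identifies each of the two distributions with constant probability above $1/2$. We need it for just one choice of dimension $d=M^{o(1)}$, and we read both conjectures in the machine model of the summarization algorithm.

Theorem 3. *Let $-1/2\le\sigma<1$ and $\xi>0$ be constants. Suppose an algorithm solves $n^\sigma$-Summarization with probability at least $2/3$ in time $O(n^{\gamma-\xi}m^{O(1)})$.*

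*(a) If $\gamma=(5-2\sigma)/3$, the Planted OV conjecture fails for every dimension $d=\omega(\log M)$ with $d=M^{o(1)}$.*

*(b) If $\sigma<1/4$ and $\gamma=4(1-\sigma)/3$, the OV conjecture fails.*

Proof. Put $\beta_0=(1+2\sigma)/(2-2\sigma)\ge0$, and fix $\beta$ slightly above $\beta_0$. We apply Proposition 5 with $g=\nu^{\beta+o(1)}$ and $d=\nu^{o(1)}$, padding the dimension with zeros if necessary. Then
$$n=\nu^{1+\beta+o(1)},\qquad g/s=\nu^{\beta-1/2-o(1)}.$$
The inequality $\beta>\beta_0$ is equivalent to $\beta-1/2>\sigma(1+\beta)$. So $n^\sigma\le g/s$ for large $\nu$, and the assumed algorithm is accurate enough. Building and summarizing one sequence takes time $\nu^{(1+\beta)\max\{1,\gamma-\xi\}+o(1)}$.

(b) Let $\nu=M$, and encode $g$ copies of the given instance. If the algorithm succeeds, some selected pair has minimum inner product, which decides the instance. Here $(1+\beta_0)\gamma=2$ and $\beta_0<1$. For $\beta$ close enough to $\beta_0$, the time is $O(M^{2-\xi'})$ for some $\xi'>0$.

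(a) Here $(1+\beta_0)\gamma=2+\beta_0$. For $\beta$ close enough to $\beta_0$, one sequence therefore takes time $O(g\nu^{2-\xi'})$ for some $\xi'>0$.

Let $\nu=\lfloor M^{1/(1+\beta)}\rfloor$ and $g=\lceil M/\nu\rceil$. Pad both lists to $g\nu$ vectors with fresh null vectors, shuffle each list, and divide it into $g$ blocks. We run $g$ rounds. In round $t$, instance $i$ consists of block $i$ of the first list and block $i+t \bmod g$ of the second. Thus the instances of one round share no vectors.

In each round, independently for each instance and with probability $1/10$, replace a uniformly random pair by a fresh planted pair. This *decoy* is used in that round only. Encode the $g$ instances and run the algorithm. Answer "planted" if, in some round, the two positions of a selected pair hold orthogonal vectors in the lists without decoys. The total time is $O(g^2\nu^{2-\xi'})=O(M^{2-\xi''})$ for some $\xi''>0$.

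Under the null distribution, the padded lists contain an orthogonal pair with probability $O(M^{-2})$. The answer is then correct with probability $1-o(1)$.

Under the planted distribution, consider the round in which the true planted pair lies in a single instance $i^*$. With probability $9/10$ this instance receives no decoy. Condition on that event, and let $A$ consist of $i^*$ and the instances with decoys. For $i\in A$, the probability of the outcome $(i^*,A)=(i,A)$ is
$$g^{-1}\,0.1^{|A|-1}\,0.9^{\,g-|A|},$$
which does not depend on $i$. Given $(i^*,A)$, the instances are independent. Those in $A$ share one planted distribution, and the others are null. Consequently, given $A$ and everything the algorithm sees, $i^*$ is uniform in $A$.

Since $g\to\infty$, we have $|A|\ge g/20$ with probability $1-o(1)$. Whenever the algorithm succeeds, Proposition 5 shows that it selects an orthogonal pair in all but $O(g/q)$ members of $A$. As $q\to\infty$, the answer is "planted" with probability at least $0.9\cdot\frac23-o(1)>0.55$. □

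Since $N\le n+1$, part (a) also applies to running times stated in terms of $N$. It matches Theorem 1 over the whole range $-1/2\le\sigma<1$, and $\sigma=0$ gives the exponent $5/3$. Part (b) with $\sigma=-1/2$ applies in particular to exact algorithms.

## 7. CONCLUSIONS

We showed that a segmental grouping within one bit of the optimum can be computed in time $\tilde O((Nm)^{5/3})$ on every input. The algorithm rests on a product bound for the interaction between the two ends of a segment. It also yields an exact algorithm whose time depends on how many boundaries are nearly optimal. Under the Planted OV conjecture, our trade-off between time and error has the best possible exponent in the length of the sequence.

Two questions remain. We do not know whether the exponent $5/3$ can be justified by a worst-case conjecture alone, for which we obtained $4/3$. We also do not know the best dependence on $m$; for $m\ge\sqrt N$ our one-bit bound is no better than $\tilde O(N^2m)$. The results are asymptotic, and we have not evaluated the algorithms experimentally.
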